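# Test Error Estimation without Stability for Transductive Regression Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds give no useful guarantee for several standard transductive regression algorithms, because these algorithms are unstable. This paper shows that their test error can be determined anyway. Suppose that the predictions are bounded linear functions of the $m$ training labels, with coefficients that depend in any way on which points are labeled. Then the test error can be estimated from those same labels and $u\ge m$ unlabeled test points to within $O(\sqrt{\ln(1/\delta)/m})$, with probability $1-\delta$. This is the accuracy of an independent validation set of size $m$, and it holds for every bounded labeling, graph and kernel. When the predictions are bounded only in mean square, we determine the optimal rate, which has an additional logarithmic factor. With no boundedness assumption, the test error of every linear algorithm can still be estimated consistently, relative to the size of its predictions. We also give polynomial-time estimators for fixed confidence, extend the results to a class of nonlinear algorithms, and prove that the unlabeled points are necessary.

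## 1 Introduction

In *transductive inference* (Vapnik, 1998), a learner is given a finite set of points, sees the labels of a random subset, and must predict the other labels. A useful guarantee tells the learner, from the available data, how large the test error is. It should concern the hypothesis trained on all the labels, so that algorithms can be compared without giving up labels for validation.

Cortes, Mohri, Pechyony and Rastogi (2009) sought such guarantees for regression through algorithmic stability, following Bousquet and Elisseeff (2002) and El-Yaniv and Pechyony (2006). They obtained bounds for local transductive regression (Cortes and Mohri, 2006) and constrained Laplacian regularization (Belkin et al., 2004). They also proved that the stability coefficient of the consistency method (Zhou et al., 2003) can stay bounded away from zero, and noted the same obstacle for local learning regularization (Wu and Schölkopf, 2007) and Gaussian fields (Zhu et al., 2003). Their remedy was to modify these algorithms.

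Later work has not removed this obstacle in general. Inductive stability bounds are now optimal (Feldman and Vondrák, 2019; Bousquet et al., 2020; Nguyen-Cung and Nguyen, 2026; Dewasurendra, 2026), but they require a vanishing stability coefficient. Transductive Rademacher bounds require small capacity (El-Yaniv and Pechyony, 2009; Yang, 2026). Analyses of leave-one-out estimates use weaker forms of stability (Devroye and Wagner, 1979) or assumptions on the design (Patil et al., 2021). Covariance penalties apply to all linear smoothers, but they concern new noisy labels at the training inputs (Efron, 2004). Kääriäinen (2005) and Garg et al. (2021) use unlabeled data to obtain upper bounds, which need not be close to the test error. The closest formulation to ours is that of Gastpar et al. (2024), who ask which algorithms have an error that can be estimated from the training sample. They show that stable algorithms do, and that certain unstable ones do not.

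All five algorithms above have a closed-form solution that is linear in the labels. We prove that this property alone suffices in the transductive setting. The training error cannot serve as the estimate, since it is zero for an interpolating algorithm, so we construct a different statistic. For labels in $[-1,1]$, $u\ge m$ and confidence $1-e^{-p}$, its accuracy is as follows, up to absolute constants.

| Predictions of the linear algorithm | Estimation error | Optimal? |
|---|---|---|
| bounded by 1 | $\sqrt{p/m}$ | yes |
| bounded by 1 in mean square | $\sqrt{(p/m)\ln(em/p)}$ | yes |
| unrestricted, with observed root mean square $H$ | $(1+H)(p/m)^{1/4}\sqrt{\ln(em/p)}$ | not known |

Replacing a training example changes both a position and a label, and stability restricts the effect of both. We show that the effect of the positions needs no restriction, because a learner who knows the unlabeled points can simulate it. Linearity is then used to split the hypothesis into parts, each of which ignores some of the labels.

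Section 2 gives the definitions. Section 3 proves the main tool, a quadrature theorem for integrands that depend arbitrarily on the quadrature nodes. Section 4 derives the bounds in the table, applies them to the algorithms above and to model selection, and proves the lower bounds. Section 5 gives polynomial-time estimators. Section 6 treats nonlinear algorithms and shows that no comparable result holds without the unlabeled points.

## 2 Definitions

For functions on a finite set, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_j$ denote the inner product and the $L^j$ norm under the uniform probability distribution on that set. The unnormalized Euclidean norm is written $|\cdot|$. The letter $c$ denotes an absolute constant whose value may change from line to line.

### 2.1 Transductive set-up

A set $X$ of $n=m+u$ points carries fixed labels $y\colon X\to[-1,1]$. The training set $S$ is a uniformly random subset of size $m$, and $T=X\setminus S$ is the test set. We write
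$$s=\min\{m,u\}$$
and assume $s\ge2$. An algorithm $L$ maps $S$ and its labels $y_S$ to a hypothesis $h=L(S,y_S)\in\mathbb R^T$. With norms taken over $T$, the test error is
$$R(h)=\|h-y\|_2^2=\|h\|_2^2-2\langle h,y\rangle+\|y\|_2^2. \tag{1}$$

An *estimator* $\widetilde R$ is a possibly randomized function of $X$, $S$ and $y_S$. It may depend on the algorithm and on the desired confidence. Probabilities refer to the choice of $S$ and to the estimator's own randomness. Since our upper bounds hold for every labeling, they also apply to i.i.d. examples, by conditioning on the full sample.

### 2.2 Linear algorithms

**Definition 1 (Linear algorithm).** An algorithm $L$ is *linear* if, for each $S$, there are vectors $w_{S,x}\in\mathbb R^T$, $x\in S$, such that
$$L(S,z)=\sum_{x\in S}z(x)\,w_{S,x}\qquad\text{for all }z\in[-1,1]^S.$$

No relation is assumed between the vectors belonging to different training sets. The definition covers ridge and ridgeless kernel regression, nearest neighbor regression and spectral methods. It allows the metric, kernel or features to be learned in any way from the inputs.

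**Definition 2 (Gain).** For $j\in\{2,\infty\}$, the *gain* of an algorithm $L$ at $S$ is
$$\kappa_j(S)=\sup_{z\in[-1,1]^S}\|L(S,z)\|_j.$$

The two gains correspond to two rate functions:
$$\varepsilon_\infty(t)=\sqrt t,\qquad \varepsilon_2(t)=\begin{cases}\sqrt{t\ln(e/t)},&0<t\le1,\\ 1,&t>1.\end{cases}$$
Their squares are nondecreasing and concave, so $\varepsilon_j(at)\le\sqrt a\,\varepsilon_j(t)$ for $a\ge1$.

## 3 General transductive quadrature bounds

The first term of (1) is known to the learner, and the last is easy to estimate. The difficulty is the inner product, since $h$ depends on the sample. This section shows how to estimate $\langle f,y\rangle$ when $f$ depends arbitrarily on the positions of $k$ sample points but not on their labels.

Let $U$ be a finite set, and let $B=(x_1,\dots,x_k)$ be a uniformly random sequence of $k$ distinct points of $U$.

### 3.1 Functions that vanish on a random sample

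Fix a probability distribution $\pi$ on $\{-1,1\}^U$. For $p\ge1$, define
$$G_p=\big\{x\mapsto \mathbb E_{z\sim\nu}[z(x)]\;:\;\mathrm{KL}(\nu\|\pi)\le p\big\}$$
and
$$\rho_i(p,B)=\sup\{\|g\|_i: g\in G_p,\ g=0\text{ on }B\},\qquad i=1,2,$$
with $\sup\emptyset=0$.

When bounding $\rho_i$, we may assume that $x_1,\dots,x_k$ are independent and uniform. Indeed, the values of an independent sample can be completed to a uniform $k$-subset, and adding points only decreases $\rho_i$.

**Lemma 3.** With probability at least $1-e^{-p}$, we have $\rho_1(p,B)\le4\sqrt{p/k}$.

*Proof.* We have $\rho_1\le Z$, where
$$Z=\sup_{g\in G_p}\Big(\|g\|_1-\frac1k\sum_i|g(x_i)|\Big).$$
Let $\sigma_i$ be independent random signs. Symmetrization and the contraction inequality give $\mathbb EZ\le\frac2k\mathbb E\sup_g\sum_i\sigma_ig(x_i)$. By the variational formula for relative entropy, for $\lambda>0$ and $g\in G_p$,
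$$\lambda\sum_i\sigma_ig(x_i)\le p+\ln\mathbb E_{z\sim\pi}\exp\Big(\lambda\sum_i\sigma_iz(x_i)\Big).$$
By Jensen's inequality, the right side has expectation at most $p+k\lambda^2/2$. Optimizing $\lambda$ gives $\mathbb EZ\le2\sqrt{2p/k}$. By McDiarmid's inequality, $Z\le \mathbb EZ+\sqrt{p/(2k)}$ except with probability $e^{-p}$. ∎

For the $L^2$ norm we encode $g$ by multiplicative updates, as in the covering arguments of Zhang (2002). All scales share one entropy budget, which avoids losing a factor for the number of scales. Related bounds for uniformly convex classes appear in Guédon et al. (2008).

**Lemma 4.** With probability at least $1-2e^{-p}$, we have $\rho_2(p,B)\le20\,\varepsilon_2(p/k)$.

*Proof.* The claim is trivial for $p>k$. Let $p\le k$ and put $\Lambda=80p\ln(8k/p)$. Since $2\Lambda/k\le400\,\varepsilon_2(p/k)^2$, it suffices to bound the probability that some $g\in G_p$ vanishes on the sample and has $k\|g\|_2^2>2\Lambda$.

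*Symmetrization.* Given such a $g$, draw $k$ further independent points. The sum of $g^2$ over these points has mean greater than $2\Lambda$ and variance at most its mean. By Chebyshev's inequality, it exceeds $\Lambda$ with probability at least $1/2$.

Now fix $x_1,\dots,x_{2k}$, and let $I$ contain one index from each pair $\{i,k+i\}$, chosen independently and uniformly. By exchangeability, it suffices to show that, with probability at least $1-e^{-p}$,
$$\sum_{i=1}^{2k}g(x_i)^2\le\Lambda\quad\text{for all }g\in G_p\text{ such that }g(x_i)=0\text{ for all }i\in I. \tag{2}$$

*Encoding.* Let $g$ be the mean of $\nu$, where $\mathrm{KL}(\nu\|\pi)\le p$. Start with $\pi'=\pi$ and proceed through levels $l=1,2,\dots$. Write $g'$ for the mean of the current distribution $\pi'$. At level $l$, as long as there are an index $i\le2k$ and a sign $\sigma$ with $\sigma(g(x_i)-g'(x_i))>2^{-l}$, replace $\pi'$ by the distribution proportional to
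$$\pi'(z)\exp\big(\sigma2^{-l}z(x_i)\big).$$
By Hoeffding's lemma, this decreases $\mathrm{KL}(\nu\|\pi')$ by
$$\sigma2^{-l}g(x_i)-\ln\mathbb E_{\pi'}e^{\sigma2^{-l}z(x_i)}\ \ge\ \sigma2^{-l}\big(g(x_i)-g'(x_i)\big)-\tfrac12 4^{-l}\ \ge\ \tfrac12 4^{-l}.$$
Thus each level ends after a finite number $t_l$ of updates, and
$$\sum_{l\ge1}t_l4^{-l}\le2p. \tag{3}$$

Let $g_l$ be the mean at the end of level $l$, and put $J_l=\{i:|g_l(x_i)|>2^{-l}\}$. We have $|g-g_l|\le2^{-l}$ on all $2k$ points. Hence $J_l$ contains every $i$ with $|g(x_i)|>2^{1-l}$. If $g$ vanishes on the points indexed by $I$, then also $J_l\cap I=\emptyset$.

*Union bound.* The updates commute. Therefore $J_l$ is determined by the code $(A_1,\dots,A_l)$, where $A_v$ is the multiset of pairs $(i,\sigma)$ used at level $v$. Put $\tau=p/(8k)$, and give each possible code the mass
$$e^{-3pl}\,\tau^{|A_1|+\dots+|A_l|}.$$
The sum of $\tau^{|A|}$ over all multisets on $4k$ symbols is $(1-\tau)^{-4k}\le e^p$. The total mass is therefore at most $\sum_{l\ge1}e^{-2pl}\le e^{-p}$.

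A fixed set $J$ avoids $I$ with probability at most $2^{-|J|}$. So, except with probability $e^{-p}$, every code whose set $J$ avoids $I$ has mass less than $2^{-|J|}$. On this event, every $g$ in (2) satisfies
$$|J_l|\ln2\le3pl+(t_1+\dots+t_l)\ln(8k/p)\qquad\text{for all }l.$$

*Summation.* If $2^{1-l}<|g(x_i)|\le2^{2-l}$, then $i\in J_l$. Using (3), we obtain
$$\sum_{i=1}^{2k} g(x_i)^2\le16\sum_{l\ge1}4^{-l}|J_l|\le\frac{16}{\ln2}\Big(\frac43p+\frac83p\ln\frac{8k}p\Big)\le\Lambda.$$
This proves (2). ∎

### 3.2 Quadrature for sample-dependent integrands

The next theorem combines these lemmas with a duality argument of the kind used in optimal recovery (Donoho, 1994). Its special feature is that the integrand may be chosen after the nodes are seen.

**Theorem 5.** Let $j\in\{2,\infty\}$ and $p\ge2$, and let $B\mapsto f_B\in\mathbb R^U$ be any map with $\|f_B\|_j\le1$. There are weights $a_B\in\mathbb R^k$ such that, for every $y\in[-1,1]^U$,
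$$\Big(\mathbb E_B\Big|\langle f_B,y\rangle-\sum_{i=1}^ka_{B,i}\,y(x_i)\Big|^p\Big)^{1/p}\le40\,\varepsilon_j(p/k). \tag{4}$$

*Proof.* Let $\Phi(a,y)$ be the $p$th power of the left side, where $a=(a_B)_B$. It is continuous, convex in $a$ and convex in $y$. In particular, its maximum over $y$ is attained on $\{-1,1\}^U$. The distributions on this finite set form a compact simplex, so the minimax theorem (Sion, 1958) gives
$$\inf_a\max_y\Phi(a,y)=\sup_\pi\inf_a\mathbb E_{z\sim\pi}\Phi(a,z).$$
Fix $\pi$. Since $\Phi$ is even in $z$, we may assume that $\pi$ is symmetric.

The inner infimum can be taken separately for each $B$. It equals $\mathbb E_B[d_B^p]$, where $d_B$ is the distance in $L^p(\pi)$ from $\langle f_B,z\rangle$ to the span of $z(x_1),\dots,z(x_k)$.

Let $q=p/(p-1)$. By duality, there is a function $\zeta$ with $\|\zeta\|_{L^q(\pi)}\le1$ such that $g(x)=\mathbb E_\pi[\zeta(z)z(x)]$ vanishes on $B$ and $d_B=\langle f_B,g\rangle$. Replacing $\zeta$ by its odd part preserves these properties. Put
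$$\omega=1-\mathbb E_\pi|\zeta|+|\zeta|+\zeta.$$
Then $\omega\ge0$, $\mathbb E_\pi\omega=1$ and $\|\omega\|_{L^q(\pi)}\le3$. Since $|\zeta|$ is even, the distribution $\nu=\omega\pi$ has mean $g$. By Jensen's inequality,
$$\mathrm{KL}(\nu\|\pi)=\frac{\mathbb E_\nu\ln\omega^{q-1}}{q-1}\le\frac{\ln\mathbb E_\pi\omega^q}{q-1}\le p\ln3\le2p.$$
Thus $g\in G_{2p}$. Hölder's inequality gives $d_B\le\rho_1(2p,B)$ if $j=\infty$, and $d_B\le\rho_2(2p,B)$ if $j=2$.

Let $\Delta=20\sqrt2\,\varepsilon_j(p/k)$. For each integer $t\ge1$ we have $G_{2p}\subseteq G_{2tp}$, so Lemmas 3 and 4 give $\Pr[d_B>\sqrt t\,\Delta]\le2e^{-2tp}$. Therefore
$$\mathbb E_B[d_B^p]\le\Delta^p\Big(1+2\sum_{t\ge1}(t+1)^{p/2}e^{-2tp}\Big)\le\tfrac32\Delta^p.$$
This bound does not depend on $\pi$ and is strictly less than $(40\,\varepsilon_j(p/k))^p$. Hence some $a$ satisfies (4). ∎

We return to the transductive setting. From now on, the estimator lists $S$ in a uniformly random order $x_1,\dots,x_m$.

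**Definition 6 (Blind function).** Let $I\subseteq\{1,\dots,m\}$ be fixed. A random function $f\in\mathbb R^T$ is *blind to $I$* if a fixed rule computes it from $X$, the sequence $(x_1,\dots,x_m)$, and the labels $y(x_i)$ with $i\notin I$.

**Corollary 7.** Let $f$ be blind to a set of $k$ indices, where $1\le k\le s$. For $j\in\{2,\infty\}$ and $p\ge2$, there is a statistic $\theta$, computed from $X$ and the ordered labeled sample, such that for every labeling
$$\Big(\mathbb E\Big|\frac{\theta-\langle f,y\rangle}{\|f\|_j}\Big|^p\Big)^{1/p}\le80\,\varepsilon_j(p/k), \tag{5}$$
where $0/0=0$. In particular, $|\theta-\langle f,y\rangle|\le80e\|f\|_j\,\varepsilon_j(p/k)$ except with probability $e^{-p}$.

*Proof.* Let $I$ be the set of indices. Condition on $(x_i)_{i\notin I}$, and let $U$ be the rest of $X$. Then $|U|=k+u\le2u$, and $B=(x_i)_{i\in I}$ is a uniform sequence of distinct points of $U$.

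Because $f$ is blind to $I$, the estimator knows the value that $f$ would take for every possible $B$. Let $f_B$ be $f/\|f\|_j$, extended by zero on $B$. Its $L^j$ norm over $U$ is at most 1. Apply Theorem 5 and multiply the resulting estimate by $\|f\|_j|U|/u$. This gives (5), and the last assertion follows from Markov's inequality. ∎

## 4 Test error of linear algorithms

Hoeffding's (1963) inequality holds for sampling without replacement. Applying it to both $S$ and $T$ gives
$$\Big|\frac1m\sum_{x\in S}y(x)^2-\frac1u\sum_{x\in T}y(x)^2\Big|\le2\sqrt{p/s} \tag{6}$$
except with probability $4e^{-2p}$. All our estimators have the form
$$\widetilde R=\|h\|_2^2-2\theta+\frac1m\sum_{x\in S}y(x)^2, \tag{7}$$
where $\theta$ estimates $\langle h,y\rangle$. For $p\ge2$ we have $6e^{-2p}\le e^{-p}$. To reach confidence $1-e^{-p}$, it therefore suffices to control the error of $\theta$ except with probability $2e^{-2p}$.

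### 4.1 Algorithms with bounded gain

Let $h'$ be the output of the algorithm on the same training set when all labels after the first $\lfloor s/2\rfloor$ are replaced by zero. The following is the main result of the paper.

**Theorem 8.** Let $L$ be a linear algorithm, $j\in\{2,\infty\}$ and $2\le p\le s$. There is an estimator such that, for every labeling, with probability at least $1-e^{-p}$,
$$|\widetilde R-R(h)|\le c\,\big(1+\|h\|_j+\|h'\|_j\big)\,\varepsilon_j(p/s)\le c\,\big(1+2\kappa_j(S)\big)\,\varepsilon_j(p/s).$$

*Proof.* Let $k=\lfloor s/2\rfloor\ge s/3$. By linearity,
$$h'=\sum_{i\le k}y(x_i)w_{S,x_i},\qquad h-h'=\sum_{i>k}y(x_i)w_{S,x_i}.$$
The first function is blind to $\{k+1,\dots,2k\}$, and the second is blind to $\{1,\dots,k\}$. Apply Corollary 7 to each with exponent $2p$, and let $\theta$ be the sum of the two statistics. Except with probability $2e^{-2p}$,
$$|\theta-\langle h,y\rangle|\le80e\,\big(\|h'\|_j+\|h-h'\|_j\big)\,\varepsilon_j(6p/s).$$
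Together with (1), (6) and (7), this proves the first inequality. The second holds because $h$ and $h'$ are both outputs of $L$ on labels in $[-1,1]$. ∎

The width of the first bound is observable from two runs of the algorithm. Averaging over the order of $S$ also gives
$$\mathbb E\big[\|h'\|_2^2\mid S\big]\le\|h\|_2^2+\sum_{x\in S}\|w_{S,x}\|_2^2.$$
The last sum is the variance term of the algorithm under independent label noise of unit variance. At fixed confidence, the rate $\sqrt{\ln s/s}$ thus holds whenever this term and $\|h\|_2$ are bounded.

### 4.2 Arbitrary linear algorithms

An ill-conditioned interpolation method may return a moderate $h$ through cancellation, while $h'$ is enormous. An orthogonal decomposition handles this case.

**Theorem 9.** Let $L$ be any linear algorithm and $2\le p\le s$. There is an estimator such that, for every labeling, with probability at least $1-e^{-p}$,
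$$|\widetilde R-R(h)|\le c\,(1+\|h\|_2)\Big(\frac ps\Big)^{1/4}\sqrt{\ln\frac{es}p}.$$

*Proof.* Let $d=\lceil\sqrt{ps}\,\rceil$, so that $p\le d\le s$. Let $V\subseteq\mathbb R^T$ be the span of $w_{S,x_1},\dots,w_{S,x_d}$. This subspace depends on no label. Write $h=f+v$ with $f\perp V$ and $v\in V$. Both parts have norm at most $\|h\|_2$.

The function $f$ is the projection of $\sum_{i>d}y(x_i)w_{S,x_i}$ onto $V^\perp$, so it is blind to $\{1,\dots,d\}$. By Corollary 7, we can estimate $\langle f,y\rangle$ to within $c\|h\|_2\,\varepsilon_2(2p/d)$, except with probability $e^{-2p}$.

For $v$, choose a $1/2$-net $v_1,\dots,v_{5^d}$ of the unit sphere of $V$, with repetitions allowed, by a rule that depends only on $V$. If $V=\{0\}$, take all $v_i=0$. Each $v_i$ is blind to $\{1,\dots,s\}$. Corollary 7 with exponent $2p+2d$ gives statistics $\theta_i$ such that
$$\max_i|\theta_i-\langle v_i,y\rangle|\le c\,\varepsilon_2(4d/s),$$
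except with probability $5^de^{-2p-2d}\le e^{-2p}$.

By successive approximation, $v=\sum_ib_iv_i$ with $\sum_i|b_i|\le2\|v\|_2$, and the estimator can compute such coefficients. Hence $\sum_ib_i\theta_i$ estimates $\langle v,y\rangle$ to within $c\|h\|_2\,\varepsilon_2(4d/s)$.

Both $2p/d$ and $4d/s$ are at most $8\sqrt{p/s}$. Add the two estimates and apply (6) and (7). ∎

Since $\|h\|_2\le1+\sqrt{R(h)}$, the error at fixed confidence is $o(1)\cdot(1+\sqrt{R(h)})$, uniformly over all linear algorithms and all labelings.

### 4.3 Application

We now bound the gains of the algorithms studied by Cortes et al. (2009).

**Gaussian fields.** The harmonic solution of Zhu et al. (2003) predicts a convex combination of the training labels, or zero on a component with no label. Thus $\kappa_\infty\le1$, and the test error can be estimated to within $c\sqrt{p/s}$ on every weighted graph. The same holds for every rule that averages labels with weights determined by the inputs.

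**Consistency method and local learning regularization.** These algorithms minimize
$$h^\top Qh+C_l\sum_{x\in S}(h(x)-y(x))^2+C_u\sum_{x\in T}h(x)^2,$$
where $Q\succeq0$ and $C_l,C_u>0$. Comparison with $h=0$ gives $\kappa_2^2\le C_lm/(C_uu)$. The spectrum of $Q$ plays no role, and $Q$ may depend on $S$. For the consistency method $C_l=C_u$, so $\kappa_2\le1$ when $u\ge m$. This includes the instance on which Cortes et al. prove instability.

**Constrained Laplacian regularization.** The algorithm minimizes $h^\top Qh+\frac Cm\sum_{x\in S}(h(x)-y(x))^2$ subject to $\sum_xh(x)=0$, where $Q$ is the Laplacian of a connected graph. Let $\lambda_2$ be the second smallest eigenvalue of $Q$. The same comparison gives $\kappa_2^2\le C/(u\lambda_2)$. Theorem 9 applies however small $\lambda_2$ is.

**Local transductive regression.** The algorithm minimizes
$$\|h\|_K^2+\frac Cm\sum_{x\in S}(h(x)-y(x))^2+\frac{C'}u\sum_{x\in T}(h(x)-\widetilde y(x))^2,$$
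where $\widetilde y(x)$ is a weighted average of the labels within a given radius of $x$, or zero if there are none. Comparison with $h=0$ gives
$$\kappa_\infty^2\le(C+C')\max_xK(x,x),\qquad \kappa_2\le1+\sqrt{1+C/C'}.$$
Neither bound depends on the radius or on the stability of the local average.

A union bound in Theorem 8 gives the following guarantee for model selection.

**Corollary 10.** Consider $N$ linear algorithms with $\kappa_j(S)\le\kappa$ for all $S$, and suppose $p=\ln(N/\delta)\in[2,s]$. Let $h_1,\dots,h_N$ be their outputs, and let $h_*$ be the output with the smallest estimated error. With probability at least $1-\delta$,
$$R(h_*)\le\min_iR(h_i)+c\,(1+\kappa)\,\varepsilon_j(p/s).$$

Cortes et al. observed experimentally that their bound selects a good radius for local transductive regression. The neighborhoods change only at pairwise distances, so all radii together give at most $n^2$ algorithms. For a bounded kernel and fixed $C,C'$, Corollary 10 therefore selects a radius whose test error is within $O(\sqrt{\ln(n/\delta)/s})$ of the best. Every candidate is trained on all the labels.

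### 4.4 Lower bounds

Both rates in Theorem 8 are optimal, including their dependence on the confidence.

**Theorem 11.** There is $c_0>0$ with the following property. Let $u\ge m$, $3\le p\le c_0m$ and $j\in\{2,\infty\}$. There is a linear algorithm with $\kappa_j(S)\le1$ for all $S$ such that every estimator satisfies, for some $y\in\{-1,1\}^X$,
$$\Pr\big[|\widetilde R-R(h)|\ge c_0\,\varepsilon_j(p/m)\big]>e^{-p}.$$

*Proof.* Let $r_0$ be a sufficiently large absolute constant, and let $r$ be an integer with $1\le r\le m/r_0$. Put
$$b=\Big\lceil\frac u{4m}\ln\frac mr\Big\rceil.$$
Then $bm/u\le1+\frac14\ln(m/r)$ and $b\le u/2$. Form $\lfloor n/b\rfloor$ disjoint cells of size $b$. Give each cell an independent random sign as its label, and label any remaining points 1.

A given cell contains no training point with probability
$$\prod_{i=0}^{m-1}\Big(1-\frac b{n-i}\Big)\ge e^{-2bm/u}\ge e^{-2}\sqrt{r/m}.$$
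There are at least $m/(2+\frac12\ln(m/r))$ cells. For $r_0$ large enough, the expected number of missed cells is therefore at least $8r$. Since $1-2t\le(1-t)^2$, the product formula shows that the events of missing two different cells are negatively correlated. The variance of the count is thus at most its mean. By Chebyshev's inequality, at least $r$ cells are missed with probability at least $1/2$.

On that event, let $E$ be the union of the first $r$ missed cells, and let $x_S$ be the first point of $S$ in a fixed order. The algorithm returns $h=\gamma\,y(x_S)\mathbf 1_E$, with $\gamma>0$ chosen below. Otherwise it returns zero. On the event,
$$R(h)=1+\gamma^2\frac{rb}u-2\gamma\frac bu\,Z,$$
where, given everything the estimator sees, $Z$ is a sum of $r$ independent signs.

For any $t>0$, a given estimate errs by at least $2\gamma bt/u$ either whenever $Z\ge t$ or whenever $Z\le-t$. Averaged over the labels, an error of this size therefore has probability at least $\frac12\Pr[Z\ge t]$.

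For $j=2$, take $r=t=\lfloor p\rfloor$ and $\gamma=\sqrt{u/(rb)}$. Then $\kappa_2\le1$ and $\Pr[Z\ge t]\ge2^{-p}$. The error is at least
$$2\sqrt{rb/u}\ge\sqrt{(r/m)\ln(m/r)}\ge c_0\,\varepsilon_2(p/m).$$

For $j=\infty$, take $\gamma=1$, $v=\lfloor p/2\rfloor$, $\ell=\lfloor m/(r_0v)\rfloor$ and $r=v\ell$. There is an absolute $c_1>0$ such that a sum of $\ell\ge1$ signs is at least $c_1\sqrt\ell$ with probability at least $1/4$. Put $t=c_1v\sqrt\ell$. Splitting $Z$ into $v$ groups gives $\Pr[Z\ge t]\ge4^{-v}\ge2^{-p}$. Since $b/u\ge1/(4m)$, the error is at least $c_0\sqrt{p/m}$.

In both cases, some fixed labeling has failure probability at least $2^{-p-1}$, which exceeds $e^{-p}$ for $p\ge3$. ∎

## 5 Polynomial-time estimators

The weights in Theorem 5 solve a convex program of exponential size. For $j=p=2$, they can be replaced by kernel quadrature weights. The kernel is learned by running the algorithm on simulated training sets.

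### 5.1 Quadrature with a fixed kernel

Let $N=|U|$ and
$$\mathcal K=\{K\in\mathbb R^{U\times U}:K\succeq0,\ K_{xx}\le1\text{ for all }x\}.$$
Suppose that $f_B$ vanishes on $B$ and $|f_B|\le1$. For $K\in\mathcal K$, define
$$a(K,B)=(K_{BB}+\mathbf I)^{-1}(Kf_B)_B,\qquad \mathbf r(K,B)=f_B-a(K,B),$$
where $a$ is extended by zero outside $B$. The next lemma is a standard type of kernel quadrature bound (compare Bach, 2017). We prove the form that we need.

**Lemma 12.** For each fixed $K\in\mathcal K$, the vector $\mathbf r=\mathbf r(K,B)$ satisfies
$$|\mathbf r|^2\le2N,\qquad \mathbb E_B[\mathbf r^\top K\mathbf r]\le\frac{2N\ln(k+5)}k.$$

*Proof.* The vector $a$ minimizes $(f_B-a)^\top K(f_B-a)+|a|^2$ among vectors supported on $B$. Comparison with zero gives $|a|^2\le N$, and hence $|\mathbf r|^2\le1+N\le2N$.

Write $K=F^\top F$, where $F$ has columns $\phi_x$ with $|\phi_x|\le1$. Put $\Sigma=FF^\top/N$ and $A=\sum_{x\in B}\phi_x\phi_x^\top$. The minimum above equals $f_B^\top F^\top(A+\mathbf I)^{-1}Ff_B$. Let
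$$M=\tfrac k2\Sigma-A,\qquad \Lambda=\max\{1,\lambda_{\max}(M)\}.$$
Then $\frac k2\Sigma\preceq\Lambda(A+\mathbf I)$, so the minimum is at most $2N\Lambda/k$. It remains to show that $\mathbb E\Lambda\le\ln(k+5)$.

The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963; for matrices, Gross and Nesme, 2010). We may therefore sample independently.

For a fixed symmetric $H$ and a random symmetric $Y$, we have $\mathbb E\operatorname{Tr}e^{H+Y}\le\operatorname{Tr}e^{H+\ln\mathbb Ee^Y}$ (Tropp, 2012). Here $e^{-\phi_x\phi_x^\top}\preceq\mathbf I-\frac12\phi_x\phi_x^\top$, and so $\ln\mathbb Ee^{-\phi_x\phi_x^\top}\preceq-\frac12\Sigma$. Applying the inequality $k$ times gives $\mathbb E\operatorname{Tr}e^M\le\operatorname{Tr}\mathbf I$. Consequently,
$$\mathbb E\operatorname{Tr}(e^M-\mathbf I-M)\le-\mathbb E\operatorname{Tr}M\le k/2.$$
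For real $t$, we have $e^t-1-t\ge0$ and $e^t\le2(e^t-t)$. Hence $\mathbb Ee^{\lambda_{\max}(M)}\le k+2$ and $\mathbb Ee^\Lambda\le k+5$. Jensen's inequality completes the proof. ∎

### 5.2 Learning the kernel

**Theorem 13.** For every linear algorithm there are two estimators, each computed with polynomially many (in $n$) runs of the algorithm, matrix operations and Frobenius projections onto $\mathcal K$. For every labeling and every $\delta\in(0,1)$, they satisfy respectively, with probability at least $1-\delta$,
$$|\widetilde R-R(h)|\le c\,(1+\|h\|_2+\|h'\|_2)\sqrt{\frac{\ln(es)}{\delta s}}$$
and
$$|\widetilde R-R(h)|\le c\,(1+\|h\|_2)\sqrt{\frac{\ln(es)}{\delta\sqrt s}}.$$

*Proof.* Let $\ell=N^4$, and draw independent copies $B_1,\dots,B_\ell$ of $B$. For a blind function, evaluating $f_{B_t}$ requires no new labels. Let $\Pi$ be the projection onto $\mathcal K$, and put $\eta=1/(2\sqrt\ell)$. Starting from $K_1=0$, set
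$$\mathbf r_t=\mathbf r(K_t,B_t),\qquad K_{t+1}=\Pi\big(K_t+\eta\,\mathbf r_t\mathbf r_t^\top\big).$$
This is online gradient ascent (Zinkevich, 2003).

For $y\in[-1,1]^U$, we have $yy^\top\in\mathcal K$ and $\|yy^\top\|_F\le N$. Since $\Pi$ is nonexpansive, expanding $\|K_{t+1}-yy^\top\|_F^2$ and summing over $t$ gives
$$\frac1\ell\sum_t\big[(\mathbf r_t^\top y)^2-\mathbf r_t^\top K_t\mathbf r_t\big]\le\frac{N^2}{2\eta\ell}+2\eta N^2=2.$$

On the actual sample $B$, use the weights $\bar a=\frac1\ell\sum_ta(K_t,B)$. The matrix $K_t$ is independent of both $B$ and $B_t$. By convexity and Lemma 12,
$$\mathbb E\big[((f_B-\bar a)^\top y)^2\big]\le\frac1\ell\sum_t\mathbb E\big[(\mathbf r_t^\top y)^2\big]\le\frac{2N\ln(k+5)}k+2\le\frac{4N\ln(k+5)}k.$$
After rescaling, this is (4) for $j=p=2$, with randomized weights and right side $2\sqrt{\ln(k+5)/k}$.

The first bound now follows from the proof of Theorem 8, using Chebyshev's inequality for each error term. For the second, follow the proof of Theorem 9 with $d=\lceil\sqrt s\,\rceil$, and replace the net by an orthonormal basis of $V$, padded with zeros to length $d$. The squared errors for the basis vectors have expected sum at most $cd\ln(es)/s$. Markov's inequality and the Cauchy–Schwarz inequality then bound the error for $\langle v,y\rangle$. ∎

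## 6 General case

### 6.1 Algorithms of low order in the labels

Say that an algorithm has *order $D$* if, for each $S$, the map $z\mapsto L(S,z)$ is a finite sum of maps that each depend on at most $D$ labels. Linear algorithms have order 1. Polynomials of degree $D$ in the labels have order $D$. So does a vote among $D$ neighbors in any metric learned from the inputs.

The next proof uses symmetrization and Markov's inequality for polynomials, as in Nisan and Szegedy (1994).

**Theorem 14.** Let $L$ have order $D\ge1$ and finite gains, with $4D^2\le s$. For $j\in\{2,\infty\}$ and $2\le p\le s$, there is an estimator such that, for every labeling, with probability at least $1-e^{-p}$,
$$|\widetilde R-R(h)|\le c\,(1+\kappa_j(S))\,\varepsilon_j(D^2p/s).$$

*Proof.* Let $h_k$ be the output when the labels of $x_1,\dots,x_k$ are replaced by zero. It is blind to $\{1,\dots,k\}$, and $\|h_k\|_j\le\kappa_j(S)$.

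Given $S$ and $y$, the vector $h_k$ is a fixed multilinear polynomial of degree at most $D$ in the indicators of the erased points. A product of $i$ distinct indicators has mean $\binom ki/\binom mi$. Hence $\mathbb E[h_k\mid S]$ is a polynomial of degree at most $D$ in $k$, with value $h$ at $k=0$.

Put $k_0=\lfloor s/(4D^2)\rfloor\ge s/(8D^2)$. Let $P$ be a real polynomial of degree at most $D$. Markov's inequality for polynomials states that $|P'|\le(2D^2/s)\max_{[0,s]}|P|$ on $[0,s]$. Every point of this interval is within $k_0$ of an integer in $[k_0,s]$. It follows that
$$|P(0)|\le\max_{[0,s]}|P|\le2\max_{k=k_0,\dots,s}|P(k)|.$$
By the Hahn–Banach theorem, there are numbers $b_{k_0},\dots,b_s$ with $\sum_k|b_k|\le2$ such that $P(0)=\sum_kb_kP(k)$ for all such $P$. Therefore
$$h=\sum_kb_k\,\mathbb E[h_k\mid S].$$

Let $\theta_k$ be the statistic of Corollary 7 for $h_k$, with exponent $2p$. Put $\theta=\sum_kb_k\mathbb E[\theta_k\mid S]$. The estimator can compute this, since the expectation is only over the order of $S$. By (5) and the inequalities of Jensen and Minkowski,
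$$\Big(\mathbb E\Big|\frac{\theta-\langle h,y\rangle}{\kappa_j(S)}\Big|^{2p}\Big)^{1/(2p)}\le160\,\varepsilon_j(2p/k_0)\le640\,\varepsilon_j(D^2p/s).$$
The ratio exceeds $e$ times this bound with probability at most $e^{-2p}$. Conclude with (6) and (7). ∎

### 6.2 Necessity of the assumptions

Both the unlabeled points and some restriction on the use of labels are needed. The construction below is an interpolation analogue of the parity examples of Gastpar et al. (2024).

**Proposition 15.** Let $m\ge2$ and $u\ge1000$.

(a) There is a linear algorithm with $\kappa_\infty\le1$ such that every estimator that sees only the labeled sample errs by at least $1/2$ with probability at least $0.45$, for some $X$ and $y$.

(b) There is a nonlinear algorithm with $\kappa_\infty\le1$ such that every estimator, even one that knows $X$, errs by at least $1/52$ with probability at least $0.45$, for some $y$.

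*Proof.* Let $q\ge10n$ be prime. Generate $z\in\mathbb F_q^n$ in one of two ways: as the values at $1,\dots,n$ of a uniformly random polynomial of degree less than $m$, or uniformly at random. In both cases, any $m$ coordinates are independent and uniform. Let $P_S$ be the polynomial of degree less than $m$ that interpolates the coordinates in the training set.

For (a), let $X=\{(i,z_i):i\le n\}$ and $y\equiv1$. At $(i,z_i)$, the algorithm predicts the mean training label if $z_i=P_S(i)$, and zero otherwise. In the first case $R(h)=0$. In the second, $R(h)=1$ with probability at least $1-u/q\ge0.9$.

For (b), let $X=\{1,\dots,n\}$ and $y(i)=z_i/q$, identifying $\mathbb F_q$ with $\{0,\dots,q-1\}$. The algorithm predicts $P_S(i)/q$, and returns zero if the labels are not of this form. In the first case $R(h)=0$. In the second, given the training data, the test losses are independent, lie in $[0,1]$, and have mean at least $(1-q^{-2})/12\ge1/13$. By Hoeffding's inequality, $R(h)\ge1/26$ with probability at least $0.9$.

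In each part, the estimator has the same distribution in the two cases. Let $\alpha$ be the probability that it is at least $1/2$ in (a), or at least $1/52$ in (b). Its failure probabilities in the two cases are at least $\alpha$ and $0.9-\alpha$. One of these is at least $0.45$, and fixing a suitable $z$ gives the claim. ∎

The algorithm in (a) is inductive: each prediction uses only the labeled sample and the query point. Hence no form of cross-validation on the labeled sample can give the guarantee of Theorem 8. Access to the unlabeled points reduces the worst-case estimation error from a constant to order $m^{-1/2}$ when $u\ge m$.

## 7 Conclusion

The test error of a linear transductive algorithm can be estimated from its own training labels, however unstable the algorithm is. For bounded gain and $u\ge m$, we determined the optimal accuracy in both the sample size and the confidence. This gives two-sided guarantees and a model selection rule for the algorithms of Cortes et al. (2009) in their original form.

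Three questions remain open. For unrestricted linear algorithms, we do not know where the optimal exponent lies between $1/4$ and $1/2$. We do not know the optimal dependence on $D$ in Theorem 14. Finally, our polynomial-time estimators pay a factor $\delta^{-1/2}$, and we obtain the optimal dependence on the confidence only with exponential computation.
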